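\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PM}{\mathbb{P}}
\newcommand{\EM}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A pathwise counterpart of the quasimartingale law of large numbers in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S_n$ be the partial sums of i.i.d.\ integrable centered random variables in a separable Banach space, let $1\leq p<2$ and $Z_n=S_n/n^{1/p}$. We show that the expected weak $p$-variation of the path $(Z_n)$ is equivalent to the $\ell_p$ norm of $(\EM\|Z_{2^j}\|)_j$. When this norm is finite, the path almost surely makes $(\kappa+o(1))\eps^{-p}$ fluctuations larger than $\eps$, and we identify $\kappa$. In particular, $(S_n/n)$ is a quasimartingale if and only if its weak $1$-variation is integrable. For $1<p<2$ we also characterize finite $r$-variation for each $r>p$, and we prove the endpoint case of a variational inequality of Neri in spaces of stable type $p$. That endpoint fails for $p=1$.
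\end{abstract}

\section{Introduction}

``Can the quasimartingale property of normalized sums be read on their paths?'' Hechner and Heinkel \cite{HH} characterized stable type by this property, which concerns expectations. What they deduce from it about paths is almost sure convergence. We will answer the question by applying one of their tools, the weak-$\ell_p$ norm, to the increments of the path.

We first fix the notation. Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space, $1\leq p<2$ and $\alpha:=1/p$. A $\B$-valued random variable (r.v.) $X$ is \emph{centered} if $\EM\|X\|<\infty$ and $\EM X=0$. Given independent centered r.v.\ $(X_n)_{n\geq1}$, we put $\F_n:=\sigma(X_1,\dots,X_n)$, $S_0=Z_0:=0$ and
$$
S_n:=X_1+\dots+X_n,\qquad Z_n:=\frac{S_n}{n^{\alpha}},\qquad e_j:=\EM\|Z_{2^j}\|\quad(j\geq0).
$$
We also write $g(t):=\sup_n\PM(\|X_n\|>t)$. The sequence $Z=(Z_n)$ is a \emph{quasimartingale} if $\sum_n\EM\|\EM(Z_{n+1}-Z_n|\F_n)\|<\infty$, which amounts to $\sum_n n^{-1-\alpha}\EM\|S_n\|<\infty$. Since $\EM\|S_n\|$ is nondecreasing,
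\begin{equation}\label{qm}
Z\text{ is a quasimartingale}\iff (e_j)\in\ell_1 .
\end{equation}

\begin{definition}
Let $z=(z_n)_{n\geq0}$ be a sequence in $\B$.
\begin{enumerate}
\item For $\eps>0$ and an interval $I$, the \emph{number of $\eps$-fluctuations} $N_\eps(z;I)$ is the supremum of the $k$ for which $I$ contains integers
$$m_1<n_1\leq m_2<n_2\leq\dots\leq m_k<n_k$$
with $\|z_{n_i}-z_{m_i}\|>\eps$ for all $i$. We omit $I$ when $I=[0,\infty)$.
\item The \emph{$r$-variation} $V_r(z)$, $1\leq r<\infty$, is the supremum of the $\ell_r$ norms of the sequences $(\|z_{n_i}-z_{n_{i-1}}\|)_{1\leq i\leq k}$, over all $k$ and all $n_0<\dots<n_k$.
\item The \emph{weak $p$-variation} $J_p(z)$ is the supremum of the weak-$\ell_p$ norms $\|a\|_{p,\infty}:=\sup_{t>0}t\,\#\{i:|a_i|>t\}^{1/p}$ of the same sequences. Thus
$$J_p(z)^p=\sup_{\eps>0}\eps^pN_\eps(z).$$
\end{enumerate}
\end{definition}

\begin{remark}\label{rem:basic}~
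\begin{enumerate}
\item Since $N_\eps(z)=0$ for $\eps\geq J_p(z)$, we have for $r>p$
\begin{equation}\label{VJ}
V_r(z)^r\leq\int_0^\infty r\eps^{r-1}N_\eps(z)\,d\eps\leq\frac r{r-p}J_p(z)^r .
\end{equation}
\item We need two facts on stable type $p$ (\cite{MaP}; see \cite[Chapter 9]{LT}). If $\B$ has stable type $p$, there are $q\in(p,2]$ and $C$ such that $\EM\|\sum Y_i\|^q\leq C\sum\EM\|Y_i\|^q$ for all finite families of independent centered r.v. If it does not, then for each $d$ there are $x_1,\dots,x_d\in\B$ with $\frac12\|a\|_p\leq\|\sum a_ix_i\|\leq\|a\|_p$ for all $a\in\mathbb R^d$.
\end{enumerate}
\end{remark}

Two refinements of the Marcinkiewicz--Zygmund law are known to characterize stable type.

\begin{theorem}[Hechner--Heinkel \cite{HH}]\label{th:HH}
For $1<p<2$, the space $\B$ has stable type $p$ if and only if $Z$ is a quasimartingale whenever the $X_n$ are independent, centered, and $\int_0^\infty g(t)^{1/p}dt<\infty$.
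\end{theorem}

\begin{theorem}[Neri {\cite[Theorem 1.4]{Neri}}]\label{th:Neri}
For $1\leq p<2$, the space $\B$ has stable type $p$ if and only if $V_r(Z)<\infty$ a.s.\ for every $r>p$ and every centered i.i.d.\ sequence with $\EM\|X_1\|^p<\infty$. In that case
$$\PM(V_r(Z)>\lambda)\leq C(p,r,\B)\,\lambda^{-p}\,\EM\|X_1\|^p\qquad(r>p,\ \lambda>0).$$
\end{theorem}

The series behind Theorem \ref{th:HH} and its variants are studied in \cite{HH2,LQR1,LQR2,Thanh}. Fluctuations of real averages and of ergodic averages are estimated in \cite{Kach,JKRW,JRW}. Theorem \ref{th:Neri} is the result closest to ours. It stops short of the critical exponent, and indeed $V_p(Z)=\infty$ a.s.\ for coin tossing \cite[Example 1.3]{Neri}.

We will work at the critical exponent and without assumption on $\B$. For centered i.i.d.\ summands and $1\leq p<2$, Theorems \ref{th:main} and \ref{th:one} give
$$
\EM J_p(Z)\asymp\|(e_j)\|_{\ell_p},
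$$
where $\asymp$ means equivalence in $[0,\infty]$ up to constants depending only on $p$. They also give the almost sure limit of $\eps^pN_\eps(Z)$ when these quantities are finite. In view of (\ref{qm}), integrability of $J_p(Z)$ follows from the quasimartingale property, and is equivalent to it when $p=1$. In Section \ref{sec:type}, for $1<p<2$, we find the corresponding criterion for $V_r$ and prove the endpoint form of Theorem \ref{th:Neri}.

\section{A characterization of finite weak $p$-variation}\label{sec:main}

We begin with the constant which will appear as the limit. For an interval $I$, let $d(I)$ be the diameter of $\{S_n:n\in I\}$.

\begin{definition}
Let the $X_n$ be independent copies of a centered r.v.\ $X$. For $u>0$ put $T_u:=\inf\{n\geq1:d([0,n])>u\}$ and $h(u):=1/\EM T_u$, and let
$$
\kappa=\kappa_p(X):=\int_0^\infty\frac{p\,u^{p-1}}{\EM T_u}\,du=\int_0^\infty h(v^\alpha)\,dv\in[0,\infty].
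$$
\end{definition}

\begin{remark}
The function $h$ is nonincreasing. As $T_u$ is at most the first $n$ with $\|X_n\|>u$, we have $\PM(\|X\|>u)\leq h(u)\leq1$. Hence $\kappa\geq\EM\|X\|^p$.
\end{remark}

\begin{theorem}\label{th:main}
Let $1<p<2$, and let the $X_n$ be independent copies of a centered r.v.\ $X$ with values in any separable Banach space.
\begin{enumerate}
\item Whether $\kappa$ is finite or not, $\displaystyle\lim_{\eps\to0}\eps^pN_\eps(Z)=\kappa$ a.s.
\item $\displaystyle\kappa\asymp\sum_{j\geq0}e_j^p\asymp\bigl(\EM J_p(Z)\bigr)^p\asymp\sup_{\lambda>0}\lambda^p\,\PM(J_p(Z)>\lambda)$.
\end{enumerate}
In particular, $J_p(Z)$ is a.s.\ finite if $(e_j)\in\ell_p$, and a.s.\ infinite otherwise.
\end{theorem}

\begin{remark}\label{rem:coin}~
\begin{enumerate}
\item If $Z$ is a quasimartingale, then $\kappa<\infty$ by (\ref{qm}). For i.i.d.\ summands, this sharpens the almost sure convergence obtained in \cite{HH}.
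\item For coin tossing, $X=\pm1$, the diameter needs $i$ steps on average to pass from $i-1$ to $i$. So $\EM T_u=k(k+1)/2$ for $k-1\leq u<k$, and
$$\kappa_p=2\sum_{k\geq1}\frac{k^p-(k-1)^p}{k(k+1)}.$$
\end{enumerate}
\end{remark}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
The letter $c$ stands for constants which may change from line to line and depend only on $p$, unless we say otherwise. The lemmas will be used again later, so we allow $1\leq p<2$ and indicate where $p>1$ is needed. Until further notice, the $X_n$ need not be identically distributed.

For $l\leq m\leq n$, any sequence $z$ satisfies
\begin{equation}\label{add}
0\leq N_u(z;[l,n])-N_u(z;[l,m])-N_u(z;[m,n])\leq1 .
\end{equation}
Fluctuations can be counted greedily. If $I=[a,b]$ has integer ends, put $\tau_0:=a$ and $\tau_{i+1}:=\inf\{n>\tau_i:d([\tau_i,n])>u\}$. By induction, the $i$-th fluctuation of any admissible family ends no earlier than $\tau_i$, so $N_u(S;I)=\max\{i:\tau_i\leq b\}$. For $m\in I$, the event $\{d([m,b])>u\}$ is independent of $\{\tau_i=m\}$ and contained in $\{d(I)>u\}$. Therefore
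\begin{equation}\label{geom}
\PM(N_u(S;I)\geq k)\leq\PM(d(I)>u)^k\qquad(k\geq1).
\end{equation}
Bounds of this kind are classical in the study of $p$-variation (compare \cite{Man}). We turn this one into a concentration inequality. The \emph{steps} of an interval are the pairs $(n-1,n)$ that it contains.

\begin{lemma}\label{lem:conc}
All intervals in this statement are bounded and have integer ends.
\begin{enumerate}
\item Given $u>0$, an interval $I$ has a deterministic subdivision into consecutive intervals $H_l$ such that $\EM N_u(S;I)\leq4\sum_l\PM(d(H_l)>u)$.
\item Let $N=\sum_jN_{u_j}(S;A_j)$, where the intervals $A_j$ have pairwise no step in common. If $\EM N<\infty$, then $\EM(N-3\EM N)_+^2\leq6\,\EM N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=[a,b]$ and $s_0:=a$. As long as $s_{l-1}<b$, let $s_l$ be the first $s\leq b$ with $\PM(d([s_{l-1},s])>u)>\frac12$, and call $H_l:=[s_{l-1},s_l]$ complete. If there is no such $s$, end with $H_l:=[s_{l-1},b]$. Put $\sigma:=\sum_l\PM(d(H_l)>u)$. There are at most $2\sigma$ complete pieces, and $\sigma\leq\EM N_u(S;I)$ by (\ref{add}).

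Let $H'_l$ be $H_l$ without its last step if $H_l$ is complete, and $H_l$ otherwise. The r.v.\ $G_l:=N_u(S;H'_l)$ are independent, and $\pi_l:=\PM(d(H'_l)>u)\leq\frac12$. By (\ref{geom}),
$$
\EM G_l\leq2\pi_l,\qquad\EM G_l^2\leq\sum_{k\geq1}(2k-1)\pi_l^k\leq6\pi_l .
$$
A fluctuation lying in no $H'_l$ contains the last step of a complete piece. Hence $G:=\sum_lG_l$ satisfies
$$
G\leq N_u(S;I)\leq2\sigma+G,\qquad\EM G\leq2\sigma,\qquad\operatorname{Var}G\leq6\sigma .
$$
This proves 1. For 2, add up the independent variables $G$ attached to the $A_j$. Their sum $\Gamma$ satisfies $N\leq2\EM N+\Gamma$, $\EM\Gamma\leq\EM N$ and $\operatorname{Var}\Gamma\leq6\EM N$. It remains to note that $N-3\EM N\leq\Gamma-\EM\Gamma$.
\end{proof}

Next we pass from $Z$ to $S$ by a dyadic decomposition of time, as in \cite{JKRW,Neri}. For $j\geq0$, the interval $I_j:=[2^j-1,2^{j+1}-1]$ has $2^j$ steps. Put
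$$
W_j:=2^{-j\alpha}d(I_j),\qquad K_j(t):=N_{t2^{j\alpha}}(S;I_j),\qquad K^{(L)}(t):=\sum_{j\geq L}K_j(t),
$$
and $K:=K^{(0)}$. Note that $K_j(t)\geq1$ exactly when $W_j>t$, and that by (\ref{geom})
\begin{equation}\label{KW}
\PM(W_j>t)\leq\tfrac12\ \Longrightarrow\ \EM K_j(t)\leq2\,\PM(W_j>t).
\end{equation}

\begin{lemma}\label{lem:path}
For every $\eps>0$ and every integer $L\geq0$,
$$
N_\eps(Z;[2^L-1,\infty))\leq K^{(L)}(\eps/2)+D(\eps,L),
$$
where $D(\eps,L):=\dfrac{96}\eps\displaystyle\sum_{j\geq0}2^{-\alpha(L-j)_+}\Bigl(W_j-\frac\eps{32}\Bigr)_+$.
\end{lemma}

\begin{proof}
Let $Y_j:=2^{-j\alpha}\max_{n\in I_j}\|S_n\|$ and $\varphi(x):=x\un_{\{x>1\}}$. Then $\|Z_n\|\leq2Y_j$ on $I_j$. For $j\geq1$ and $m<n$ in $I_j$,
$$
\|Z_n-Z_m\|\leq2^{-j\alpha}\|S_n-S_m\|+2^{j\alpha}Y_j\,(m^{-\alpha}-n^{-\alpha}).
$$
Along non-overlapping pairs $(m,n)$, the last terms add up to at most $2Y_j$. So at most $\varphi(4Y_j/\eps)$ of them exceed $\eps/2$, and
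$$N_\eps(Z;I_j)\leq K_j(\eps/2)+\varphi(4Y_j/\eps).$$
This also holds for $j=0$, because $Z=S$ on $I_0$.

Now take an $\eps$-fluctuation in $[2^L-1,\infty)$ which lies in no $I_j$. At one of its ends $\|Z\|>\eps/2$, so this end belongs to an $I_j$ with $j\geq L$ and $4Y_j>\eps$. The fluctuation then contains the step just before or just after $I_j$. Each such $j$ thus accounts for at most two of these fluctuations, and
$$
N_\eps(Z;[2^L-1,\infty))\leq K^{(L)}(\eps/2)+3\sum_{j\geq L}\varphi(4Y_j/\eps).
$$
The numbers $\theta_k:=2^{-k\alpha}/4$, $k\geq0$, have sum at most $1$, and $Y_j\leq4\sum_{i\leq j}\theta_{j-i}W_i$. Moreover $\varphi(x)\leq2(x-\frac12)_+$, a convex function vanishing at $0$. Hence
$$
\varphi(4Y_j/\eps)\leq2\sum_{i\leq j}\theta_{j-i}\bigl(16W_i/\eps-\tfrac12\bigr)_+ .
$$
We conclude by summing over $j\geq L$, since $\sum_{j\geq\max(L,i)}\theta_{j-i}\leq2^{-\alpha(L-i)_+}$.
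\end{proof}

The next lemma is an analogue, for fluctuation counts, of the Marcus--Pisier inequality \cite{MP} used in \cite{HH}. Put
$$\Lambda:=\sup_{t>0}t^pK(t),\qquad\Delta:=\sup_{t>0}t^p\,\EM K(t).$$

\begin{lemma}\label{lem:MP}
For $\lambda>0$ we have $\PM(\Lambda>\lambda)\leq192\,\Delta/\lambda$. If $p>1$, then
\begin{equation}\label{weak}
\PM(J_p(Z)>\lambda)\leq c\,\Delta\,\lambda^{-p}.
\end{equation}
\end{lemma}

\begin{proof}
For the first inequality we may assume $\Delta\leq\lambda/12$. Define $t_i$ by $t_i^p=\lambda2^{-i}$. If $K(t_i)<2^{i-1}$ for all $i\geq0$, then $K$ vanishes on $[t_0,\infty)$, and $\Lambda\leq\lambda$ because $K$ is nonincreasing. Now $3\EM K(t_i)\leq3\cdot2^i\Delta/\lambda\leq2^{i-2}$, so Lemma \ref{lem:conc} gives
$$
\PM(K(t_i)\geq2^{i-1})\leq6\cdot4^{2-i}\,\EM K(t_i)\leq96\cdot2^{-i}\Delta/\lambda .
$$
Summing over $i$ proves the first inequality. With $R(t):=\#\{j:W_j>t\}$, we have
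\begin{equation}\label{R}
D(\eps,L)\leq\frac{96}\eps\int_{\eps/32}^\infty R(t)\,dt,\qquad R(t)\leq K(t)\leq\Lambda t^{-p}.
\end{equation}
For $p>1$, Lemma \ref{lem:path} therefore yields $J_p(Z)^p\leq c\Lambda$, whence (\ref{weak}).
\end{proof}

For the rest of this section, the $X_n$ are independent copies of a centered r.v.\ $X$. We discard the trivial case $X=0$. The greedy times form a renewal process whose gaps are distributed as $T_u$, so
\begin{equation}\label{renew}
N_u(S;[0,n])/n\longrightarrow h(u)\quad\text{a.s.}
\end{equation}
These ratios are at most $1$, so their means converge too. Since $\EM N_u(S;[0,n])$ is superadditive in $n$ by (\ref{add}), it follows that
\begin{equation}\label{nh}
\PM(T_u\leq n)\leq\EM N_u(S;[0,n])\leq n\,h(u).
\end{equation}
Writing $\eta(b):=\int_b^\infty h(v^\alpha)dv$, we get
\begin{equation}\label{meanK}
\EM K^{(L)}(t)\leq\sum_{j\geq L}2^jh(t2^{j\alpha})\leq2t^{-p}\eta(2^{L-1}t^p),\qquad\text{and so}\quad\Delta\leq2\kappa .
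\end{equation}

We first count the fluctuations which occur up to a time of order $\eps^{-p}$.

\begin{lemma}\label{lem:window}
Almost surely, for every $b>0$,
$$\lim_{\eps\to0}\eps^pN_\eps(Z;[0,b\eps^{-p}])=\int_0^bh(v^\alpha)\,dv.$$
Consequently $J_p(Z)^p\geq\liminf_{\eps\to0}\eps^pN_\eps(Z)\geq\kappa$ a.s.
\end{lemma}

\begin{proof}
We work on the almost sure event where $S_n/n\to0$ (the strong law, valid in every $\B$) and where (\ref{renew}) holds for all rational $u$. Let $0<v<w$ and $I:=[v\eps^{-p},w\eps^{-p}]$. By (\ref{add}), $\eps^pN_u(S;I)\to(w-v)h(u)$ for rational $u$. For $m<n$ in $I$,
$$
\|Z_n-Z_m-n^{-\alpha}(S_n-S_m)\|=\|S_m\|(m^{-\alpha}-n^{-\alpha}).
$$
Along non-overlapping pairs, these errors add up to at most
$$\eps v^{-\alpha}\max_{m\leq w\eps^{-p}}\|S_m\|=o(\eps^{1-p}).$$
Given $\delta\in(0,1)$, only $o(\eps^{-p})$ of them exceed $\delta\eps$, uniformly in the family of pairs. Each of the other pairs satisfies
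$$
\|S_n-S_m\|>(1+\delta)w^\alpha\ \Rightarrow\ \|Z_n-Z_m\|>\eps\ \Rightarrow\ \|S_n-S_m\|>(1-\delta)v^\alpha .
$$
So for rationals $0<u<v^\alpha$ and $u'>w^\alpha$, all limit points of $\eps^pN_\eps(Z;I)$ lie between $(w-v)h(u')$ and $(w-v)h(u)$.

Now cut $[0,b]$ into $k$ pieces $[is,(i+1)s]$, with $s=b/k$, and use (\ref{add}). A piece with $i\geq2$ contributes in the limit between $s\,h(((i+2)s)^\alpha)$ and $s\,h(((i-1)s)^\alpha)$. Each of the first two contributes between $0$ and $s$, because a fluctuation uses at least one step. As $h$ is bounded and monotone, both sums tend to the stated integral when $k\to\infty$.
\end{proof}

Then we show that later times are negligible.

\begin{lemma}\label{lem:tail}
Suppose $\kappa<\infty$. If $p=1$, suppose also that $\sum_jW_j<\infty$ a.s. Then $\eps^pN_\eps(Z)\to\kappa$ a.s.
\end{lemma}

\begin{proof}
Fix an integer $l\geq1$, and put $t_i:=2^{-i\alpha}$ and $\zeta_i:=K^{(i+l)}(t_i)$. By (\ref{meanK}), $\EM\zeta_i\leq2^{i+1}\eta(2^{l-1})$. By Lemma \ref{lem:conc}, $\sum_i4^{-i}\EM(\zeta_i-3\EM\zeta_i)_+^2<\infty$. Therefore
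\begin{equation}\label{zeta}
\limsup_{i\to\infty}2^{-i}\zeta_i\leq6\eta(2^{l-1})\quad\text{a.s.}
\end{equation}
For small $\eps$, choose $i=i(\eps)$ with $t_i\leq\eps/2<t_{i-1}$, so that $2^i\leq8\eps^{-p}$. By (\ref{add}) and Lemma \ref{lem:path},
\begin{equation}\label{split}
N_\eps(Z)\leq N_\eps(Z;[0,2^{l+3}\eps^{-p}])+1+\zeta_i+D(\eps,i+l).
\end{equation}

We claim that $\eps^pD(\eps,i+l)\to0$ a.s. For $p=1$, this quantity is at most $96\sum_j2^{-(i+l-j)_+}W_j$, and dominated convergence applies. For $p>1$, observe that $R(t_i)\leq i+l+\zeta_i$. Since (\ref{zeta}) holds for every $l$ and $R$ is nonincreasing, $t^pR(t)\to0$ a.s.\ as $t\to0$. Also $t^pR(t)\leq\Lambda$, which is a.s.\ finite by Lemma \ref{lem:MP}. So by (\ref{R}) and dominated convergence,
$$
\eps^pD(\eps,i+l)\leq96\int_{1/32}^\infty(\eps s)^pR(\eps s)\,\frac{ds}{s^p}\longrightarrow0 .
$$

Now (\ref{zeta}), (\ref{split}) and Lemma \ref{lem:window} give $\limsup\eps^pN_\eps(Z)\leq\kappa+48\eta(2^{l-1})$. Let $l\to\infty$. The lower bound is in Lemma \ref{lem:window}.
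\end{proof}

Let $p>1$. Lemmas \ref{lem:window} and \ref{lem:tail} prove assertion 1. Moreover $J_p(Z)\geq\kappa^\alpha$ a.s., while $\PM(J_p(Z)>\lambda)\leq c\kappa\lambda^{-p}$ by (\ref{weak}) and (\ref{meanK}). Integrating the latter bound gives $\EM J_p(Z)\leq c\kappa^\alpha$. So the last two quantities in assertion 2 are equivalent to $\kappa$.

It remains to compare $\kappa$ with $\sum e_j^p$. Write $a_n:=\EM\|S_n\|$. Doob's inequality gives
\begin{equation}\label{doob}
\PM(T_u\leq n)\leq\PM\Bigl(\max_{k\leq n}\|S_k\|>\frac u2\Bigr)\leq\frac{2a_n}u,
\end{equation}
so $h(u)\leq2/n$ when $u\geq4a_n$. Since also $h\leq1$, we have
\begin{equation}\label{hup}
h(u)\leq4\cdot2^{-i(u)},\qquad i(u):=\inf\{i\geq0:u<4a_{2^i}\}\leq\infty .
\end{equation}
Integrating, we obtain for all $1\leq p<2$
\begin{equation}\label{kup}
\kappa\leq4\sum_i2^{-i}(4a_{2^i})^p=4^{p+1}\sum_ie_i^p .
\end{equation}
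In the other direction, (\ref{nh}) gives $a_n\leq\int_0^\infty\min(1,nh(u))\,du$. So $\sum e_j^p\leq c\kappa$ follows from the case $f=h$ of the following inequality of Hardy type.

\begin{lemma}\label{lem:hardy}
Let $f:(0,\infty)\to[0,1]$ be nonincreasing, let $A:=\int_0^\infty pu^{p-1}f(u)du$, and let $u_i$ be the length of the interval $\{f>2^{-i}\}$. Then $\sum_{i\geq1}2^{-i}u_i^p\leq2A$. If $p>1$, then
$$
\sum_{j\geq0}\Bigl(2^{-j\alpha}\int_0^\infty\min(1,2^jf(u))\,du\Bigr)^p\leq cA .
$$
\end{lemma}

\begin{proof}
The first bound comes from $\sum_i2^{-i}\un_{\{f>2^{-i}\}}\leq2f$. Next,
$$\min(1,2^jf)\leq\sum_{i>j}2^{j-i+1}\un_{\{f>2^{-i}\}}.$$
So the $j$-th parenthesis is at most $2\sum_{i>j}2^{-(i-j)(1-\alpha)}\,2^{-i\alpha}u_i$. As $\alpha<1$, Young's convolution inequality finishes the proof.
\end{proof}

Theorem \ref{th:main} is proved. \qed

\section{Finite $r$-variation and an endpoint characterization of stable type $p$}\label{sec:type}

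Above the critical exponent, the same sequence $(e_j)$ governs the ordinary variation.

\begin{theorem}\label{th:r}
Let $1<p<2$ and $p<r<\infty$, and let the $X_n$ be independent copies of a centered r.v.\ $X$ with values in any separable Banach space. If $\EM\|X\|^p<\infty$ and $(e_j)\in\ell_r$, then $V_r(Z)<\infty$ a.s. Otherwise $V_r(Z)=\infty$ a.s.
\end{theorem}

\begin{proof}
Here $c$ may depend on $r$, and we assume that $X$ is not a.s.\ zero.

Suppose first that both conditions hold. By the first inequality in (\ref{VJ}) and Lemma \ref{lem:path},
$$
V_r(Z)^r\leq c\int_0^\infty t^{r-1}K(t)\,dt+c\sum_jW_j^r\leq c\int_0^\infty t^{r-1}K(t)\,dt .
$$
Fix an integer $k>r$. If $N_u(S;I)<k$ and all one-step increments of $S$ in $I$ have norm at most $u$, the greedy times cut $I$ into at most $k$ pieces of diameter at most $2u$. Taking $u=t2^{j\alpha}/(2k)$ and using (\ref{geom}) and (\ref{doob}), we get
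\begin{equation}\label{Wtail}
\PM(W_j>t)\leq\Bigl(\frac{4ke_j}t\Bigr)^k+2^j\,\PM\Bigl(\|X\|>\frac{t2^{j\alpha}}{2k}\Bigr).
\end{equation}
The last terms have a sum over $j$ of at most $ct^{-p}\EM\|X\|^p$. In particular, a.s.\ only finitely many $W_j$ exceed $1$, so that $\int_1^\infty t^{r-1}K(t)dt<\infty$ a.s.

For $t\geq4e_j$, (\ref{doob}) and (\ref{KW}) give $\EM K_j(t)\leq2\PM(W_j>t)$, and we apply (\ref{Wtail}). For $t<4e_j$, (\ref{nh}) and (\ref{hup}) give
$$\EM K_j(t)\leq4\sum_{i\leq j}2^{j-i}\un_{\{t<4e_i2^{(i-j)\alpha}\}}.$$
Together, these bounds yield
$$
\EM\int_0^1t^{r-1}K(t)\,dt\leq c\,\EM\|X\|^p+c\sum_j\sum_{i\leq j}2^{-(j-i)(r\alpha-1)}e_i^r<\infty .
$$
Hence $V_r(Z)<\infty$ a.s.

For the converse we use a simple form of the inequality of Hoffmann-J\o rgensen \cite{HJ}. With $M_n:=\max_{k\leq n}\|X_k\|$, every centered $X$ satisfies
\begin{equation}\label{HJ}
\PM(T_u\leq n)\leq\tfrac12\ \Longrightarrow\ a_n\leq2u+2\,\EM M_n .
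\end{equation}
Indeed, $\|S_n\|\leq u+M_n+\un_{\{T_u\leq n\}}\|S_n-S_{T_u}\|$, and the last term has mean $\sum_{k\leq n}\PM(T_u=k)a_{n-k}\leq a_n/2$.

Suppose that $\PM(V_r(Z)<\infty)>0$. Then $(X_n/n^\alpha)$ is bounded with positive probability, so $\EM\|X\|^p<\infty$ by the Borel--Cantelli lemma. Subtracting an independent copy of $(X_n)$ preserves our hypothesis and does not decrease $e_j$. We may thus assume that $X$ is symmetric.

Let $\gamma(x):=\min(1,\|x\|^r)$. For a symmetric r.v.\ $U$ and $y\in\B$, we have $\EM\gamma(y+U)\geq\frac12\EM\gamma(U)$. Now $Z_{2^{j+1}}-Z_{2^j}$ is the sum of an $\F_{2^j}$-measurable r.v.\ and of a copy of $2^{-\alpha}Z_{2^j}$ independent of $\F_{2^j}$. So
$$
\EM\bigl(\gamma(Z_{2^{j+1}}-Z_{2^j})\,\big|\,\F_{2^j}\bigr)\geq2^{-1-r}\,\EM\gamma(Z_{2^j}).
$$
A series of adapted $[0,1]$-valued r.v.\ and the series of its conditional means converge on the same event, up to a null set (L\'evy). Hence $\sum_j\EM\gamma(Z_{2^j})<\infty$.

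The quantiles $q_j:=\inf\{s\geq0:\PM(\|Z_{2^j}\|>s)\leq\frac14\}$ satisfy $\min(1,q_j^r)\leq4\EM\gamma(Z_{2^j})$, so $(q_j)\in\ell_r$. By L\'evy's maximal inequality, $\PM(T_u\leq2^j)\leq\frac12$ for $u>2q_j2^{j\alpha}$. Then (\ref{HJ}) gives
$$e_j\leq4q_j+2\cdot2^{-j\alpha}\EM M_{2^j}.$$
The last term is in $\ell_p$, by Lemma \ref{lem:hardy} with $f(u)=\PM(\|X\|>u)$. Thus $(e_j)\in\ell_r$.
\end{proof}

We can now state the endpoint form of Theorem \ref{th:Neri}. It does not require identical distributions.

\begin{theorem}\label{th:type}
For $1<p<2$, the following are equivalent.
\begin{enumerate}
\item $\B$ has stable type $p$.
\item There is a constant $C$ such that every sequence of independent centered $\B$-valued r.v.\ satisfies
$$
\PM\Bigl(\sup_{\eps>0}\eps N_\eps(Z)^{1/p}>\lambda\Bigr)\leq\frac C{\lambda^p}\int_0^\infty pt^{p-1}g(t)\,dt\qquad(\lambda>0).
$$
\item For every sequence of bounded symmetric i.i.d.\ $\B$-valued r.v., there is an $r<\infty$ with $\PM(V_r(Z)<\infty)>0$.
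\end{enumerate}
\end{theorem}

\begin{remark}~
\begin{enumerate}
\item The main point is $1\Rightarrow2$. By (\ref{VJ}), it gives the inequality of Theorem \ref{th:Neri} for $1<p<2$ and all $r>p$ at once. The implication $3\Rightarrow1$ is a mild sharpening of Neri's converse.
\item By Theorems \ref{th:main} and \ref{th:type}, in a space of stable type $p>1$ the limit $\kappa$ is finite exactly when $\EM\|X\|^p<\infty$. The quasimartingale property requires the strictly stronger condition $\int_0^\infty\PM(\|X\|>t)^{1/p}dt<\infty$ \cite{HH2}. So for $p>1$ it is strictly stronger than integrability of $J_p(Z)$, even on the line.
\end{enumerate}
\end{remark}

\begin{proof}
We start with $1\Rightarrow2$; here $c$ may depend on $\B$. We may assume that the integral is finite. Then $g$ is the tail function of a r.v.\ $\xi\geq0$, and the integral equals $\EM\xi^p$. Take $q>p$ as in Remark \ref{rem:basic}, and let $\psi(x):=\min(x,x^q)$.

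Given $u>0$, write $X_k=X'_k+X''_k$, where $X'_k$ is $X_k\un_{\{\|X_k\|\leq u\}}$ minus its mean. For integers $a<b$, Doob's inequality and the type inequality give
\begin{align*}
\PM(d([a,b])>u)&\leq\Bigl(\frac4u\Bigr)^q\EM\Bigl\|\sum_{a<k\leq b}X'_k\Bigr\|^q+\frac4u\sum_{a<k\leq b}\EM\|X''_k\|\\
&\leq c\sum_{a<k\leq b}\EM\psi(\|X_k\|/u)\leq c\,(b-a)\,\EM\psi(\xi/u).
\end{align*}
By part 1 of Lemma \ref{lem:conc}, $\EM K_j(t)\leq c\,2^j\EM\psi(2^{-j\alpha}\xi/t)$. Since $1<p<q$,
$$
\sum_{j\geq0}2^j\psi(2^{-j\alpha}x)\leq x\sum_{2^j\leq x^p}2^{j(1-\alpha)}+x^q\sum_{2^j>x^p}2^{j(1-q\alpha)}\leq c\,x^p .
$$
So $\Delta\leq c\,\EM\xi^p$, and (\ref{weak}) gives 2.

The implication $2\Rightarrow3$ follows from (\ref{VJ}).

For $3\Rightarrow1$, suppose that $\B$ does not have stable type $p$. For $m\geq1$ let $d_m:=2^{2^{m^2}}$, and choose vectors $x_{m,1},\dots,x_{m,d_m}$ as in Remark \ref{rem:basic}. To define $X$, draw the label $(m,i)$ with probability $2^{-m}/d_m$, and multiply $x_{m,i}$ by an independent random sign. Then $X$ is symmetric and $\|X\|\leq1$.

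Fix $m$ and $n\leq d_m$. Let $Q$ be the number of $i$ such that $(m,i)$ occurs exactly once among the first $n$ labels. Then
$$\EM Q=n2^{-m}(1-2^{-m}/d_m)^{n-1}\geq n2^{-m-1}.$$
Condition on the labels, and discard all summands except these $Q$ by Jensen's inequality. As $Q\leq n$, this gives $\EM\|S_n\|\geq\frac12\EM Q^\alpha\geq\frac12n^{\alpha-1}\EM Q$. Hence $e_j\geq2^{-m-2}$ for all $j\leq2^{m^2}$, and $(e_j)$ belongs to no $\ell_r$ with $r<\infty$. By Theorem \ref{th:r}, $V_r(Z)=\infty$ a.s.\ for every $r>p$, and therefore for every $r\geq1$.
\end{proof}

\section{What do the paths say when $p=1$?}

For the sample mean, the exponent in (\ref{qm}) coincides with the critical exponent. The quasimartingale property then becomes equivalent to a statement on fluctuations.

\begin{theorem}\label{th:one}
Let $p=1$, and let the $X_n$ be independent copies of a centered r.v.\ $X$ with values in any separable Banach space. Suppose $m:=\EM\|X\|>0$, and put $H:=\EM\bigl(\|X\|\ln^+(\|X\|/m)\bigr)$. Then, with universal constants,
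$$
\EM\sup_{\eps>0}\eps N_\eps(Z)\asymp\sum_{j\geq0}e_j\asymp\kappa+H .
$$
In particular, $(S_n/n)$ is a quasimartingale if and only if its weak $1$-variation is integrable. If $H<\infty$, then $\eps N_\eps(Z)\to\kappa$ a.s., and this limit is finite if and only if $(S_n/n)$ is a quasimartingale.
\end{theorem}

\begin{proof}
We prove three inequalities in a cycle.

\emph{First, $\EM J_1(Z)\leq c\sum e_j$.} Assume that the sum is finite. Then $0<\kappa\leq16\sum e_j$ by (\ref{kup}). Lemma \ref{lem:path} gives $J_1(Z)\leq2\Lambda+96\sum W_j$. By symmetrization and L\'evy's inequality, $\EM\max_{k\leq n}\|S_k\|\leq4a_n$, so
\begin{equation}\label{EW}
\EM W_j\leq8e_j .
\end{equation}
We bound $\Lambda$ separately for large and small $t$, using $\EM K(t)\leq2\kappa/t$ from (\ref{meanK}).

For $s\geq4\kappa$ we have $\PM(W_j>s)\leq\EM K(s)\leq\frac12$, so (\ref{KW}) applies. Since $tK(t)\leq2\int_{t/2}^tK(s)ds$,
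$$
\EM\sup_{t\geq8\kappa}tK(t)\leq2\int_{4\kappa}^\infty\EM K(s)\,ds\leq4\sum_j\EM W_j .
$$
With $t_i:=8\kappa2^{-i}$, monotonicity of $K$ gives
$$
\sup_{t\leq8\kappa}tK(t)\leq2\sup_{i\geq1}t_iK(t_i)\leq12\kappa+2\sum_{i\geq1}t_i\bigl(K(t_i)-3\EM K(t_i)\bigr)_+ .
$$
By Lemma \ref{lem:conc}, the $i$-th term of this series has mean at most $(12\kappa t_i)^{1/2}=\sqrt{96}\,\kappa2^{-i/2}$. So $\EM\Lambda\leq c\sum e_j$, as required.

\emph{Second, $\sum e_j\leq c(\kappa+H)$.} Assume $\kappa<\infty$, and let $u_i$ be as in Lemma \ref{lem:hardy} with $f=h$. For $u>u_{j+1}$, (\ref{nh}) gives $\PM(T_u\leq2^j)\leq\frac12$. By (\ref{HJ}) and Lemma \ref{lem:hardy},
$$
\sum_je_j\leq2\sum_j2^{-j}u_{j+1}+2\sum_j2^{-j}\EM M_{2^j}\leq8\kappa+2\sum_j2^{-j}\EM M_{2^j}.
$$
Moreover
$$2^{-j}\EM M_{2^j}\leq m2^{-j/2}+\EM\bigl(\|X\|\un_{\{\|X\|>m2^{j/2}\}}\bigr).$$
These terms add up to at most $c(m+H)$, and $m\leq\kappa$.

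\emph{Third, $\kappa+H\leq c\,\EM J_1(Z)$.} Lemma \ref{lem:window} gives $\kappa\leq\EM J_1(Z)$. For $H$ we follow the classical argument on $L\log L$ (see \cite{Burk}). If $t\geq m$, the sum $s(t):=\sum_{n\geq1}\PM(\|X\|>tn)$ is at most $1$. By independence,
$$
\PM\Bigl(\sup_n\frac{\|X_n\|}n>t\Bigr)\geq1-\exp(-s(t))\geq\frac{s(t)}2\geq\frac1{4t}\,\EM\bigl(\|X\|\un_{\{\|X\|>t\}}\bigr).
$$
Integrate over $t\geq m$. Since $\|X_n\|/n\leq\|Z_n\|+\|Z_{n-1}\|\leq2J_1(Z)$, we get $H\leq8\,\EM J_1(Z)$.

Finally, let $H<\infty$. Then $\kappa<\infty$ if and only if $\sum e_j<\infty$. In that case $\sum W_j<\infty$ a.s.\ by (\ref{EW}), and Lemma \ref{lem:tail} gives the limit. If $\kappa=\infty$, the limit is given by Lemma \ref{lem:window}.
\end{proof}

For coin tossing, Remark \ref{rem:coin} gives $\kappa_1=2$, so $N_\eps(Z)\sim2/\eps$ a.s. Here is an application in $\ell_1$, a space which does not have stable type $1$.

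\begin{corollary}
Let $\pi$ be a probability on the integers, and let $\pi_n\in\ell_1$ be the empirical measure of the first $n$ terms of an i.i.d.\ sample from $\pi$, with $\pi_0:=\pi$. As $\eps\to0$, $\eps N_\eps((\pi_n))$ converges a.s.\ to a constant in $[0,\infty]$. This constant is finite if and only if $\pi$ has finite Shannon entropy.
\end{corollary}

\begin{proof}
We may assume that $\pi$ is not a point mass. Apply Theorem \ref{th:one} to the bounded r.v.\ $X=\delta_Y-\pi$, where $Y$ has law $\pi$. If $x=\pi(i)\in(0,\frac12]$, the standard estimate of the binomial mean deviation gives $\EM|\pi_n(i)-x|\asymp\min(x,\sqrt{x/n})$. The sum of these quantities over $n=2^j$ is $\asymp x\ln(1/x)$. At most one atom exceeds $\frac12$, and its contribution is finite. So $\sum e_j<\infty$ if and only if $\sum_i\pi(i)\ln(1/\pi(i))<\infty$.
\end{proof}

We end by showing that Theorem \ref{th:type}, unlike Theorem \ref{th:Neri}, does not extend to $p=1$.

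\begin{proposition}
There is a real, integrable, centered i.i.d.\ sequence whose sample means satisfy $\eps N_\eps(Z)\to\infty$ a.s.
\end{proposition}

\begin{proof}
We use an unfavourable fair game, in the manner of Feller \cite{Feller}. Let $X=Y-\EM Y$, where $Y\geq0$ and $\PM(Y>t)=1/(t\ln^2t)$ for $t\geq3$. With $b_n:=n/\ln n$,
$$
n\PM(Y>b_n)\to0,\qquad\frac n{b_n^2}\EM\bigl(Y^2\un_{\{Y\leq b_n\}}\bigr)\to0,\qquad\frac n{b_n}\EM\bigl(Y\un_{\{Y>b_n\}}\bigr)\to1 .
$$
By truncation at $b_n$ and Chebyshev's inequality, $S_n/b_n\to-1$ in probability. For $n=\lceil2u\ln u\rceil$ we have $b_n\sim2u$, so $\PM(T_u\leq n)\to1$ as $u\to\infty$. By (\ref{nh}), $h(u)\geq1/(3u\ln u)$ for large $u$. Hence $\kappa_1=\infty$, and Lemma \ref{lem:window} applies.
\end{proof}

When $p=1$, $H=\infty$ and $\kappa<\infty$, the weak $1$-variation is not integrable by Theorem \ref{th:one}. Our results do not decide in that case whether it is almost surely finite.

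\end{document}
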